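# The Sharp Spectral Gap of Linear-Projection Diffusion on Euclidean Submanifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

Patch-based methods describe a dataset by points together with tangent spaces. Linear-projection diffusion (LPD) carries a tangent vector along a random walk by projecting it on each new tangent space. Projections shorten vectors, which raises the question of how long LPD can retain a vector field.

We answer this question in every dimension. If a closed $d$-dimensional submanifold lies in a ball of radius $R$, then the spectrum of its LPD generator is bounded below by $\min\{1,\pi^2/(d+3)\}/R^2$. Nothing is assumed about curvature, reach, volume, topology or codimension. The constant is optimal: it is approached by thin rings when $d\le 6$ and by thin spindles when $d\ge7$. The radius can be replaced by half the diameter when $d\le5$ or $d\ge20$, but not when $d=7$. The same constant governs finite LPD super-kernels, under moment conditions that do not refer to a manifold. Finally, vectors carried by the LPD process decay exponentially on every closed submanifold, at a rate that we bound with an asymptotically sharp constant as $d\to\infty$.

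*Keywords:* Diffusion maps, manifold learning, super-kernel, spectral gap, Poincaré inequality, ovals problem

## 1. Introduction

Many methods for analyzing high-dimensional data assume that the data lie near a submanifold of low dimension. Diffusion maps [5] explore this submanifold by a random walk. The eigenvectors of the walk provide coordinates for the data, and its eigenvalues determine how long each coordinate survives under diffusion.

A finer description attaches a tangent space to every point. The scalar kernel is then replaced by a super-kernel, whose blocks transfer vectors between nearby tangent spaces. Vector diffusion maps [13] use orthogonal transformations for this transfer, and they lead to the connection Laplacian. Patch-to-tensor embedding [12] uses orthogonal projections. The resulting linear-projection diffusion (LPD) super-kernel has its spectrum in $[0,1]$.

Wolf and Averbuch [16] studied the continuous limit of LPD, including its generator and its stochastic process. They noted that the discrete process shortens vectors, and they argued that this loss disappears in the limit. In fact, the loss persists on every closed submanifold. Our main result determines how small it can be.

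Let $\mathcal M$ be a closed $d$-dimensional submanifold of a Euclidean ball of radius $R$, and let $\lambda_1(\mathcal M)$ be the lowest eigenvalue of its LPD generator. Theorem 4.1 states that

$$\lambda_1(\mathcal M)\ \ge\ \frac{\Lambda_d}{R^2},\qquad \Lambda_d\triangleq\min\Big\{1,\frac{\pi^2}{d+3}\Big\}, \tag{1.1}$$

and that $\Lambda_d$ is optimal for every $d$. The two values in the minimum come from thin rings and thin spindles. Spindles overtake rings at dimension seven.

The other two constructions satisfy no such inequality. The scalar spectral gap of a dumbbell tends to zero with the width of its neck, and the connection Laplacian of a flat torus in $\mathbb R^4$ has a kernel. Accordingly, the scalar bound in [11] involves the reach, and the constant in the Poincaré inequality for tangent fields in [2] depends on the hypersurface. The quadratic form of the LPD generator is also the extrinsic elastic energy of nematic shells [9]. We know of no earlier determination of its optimal Poincaré constant in terms of the radius or the diameter.

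The closest sharp results concern curves. When $d=1$, the generator is $-d^2/ds^2+\kappa^2$, where $\kappa$ is the curvature. Benguria and Loss [3] conjectured that its lowest eigenvalue on a closed curve of length $\ell$ is at least $4\pi^2/\ell^2$. This ovals conjecture was recently proved by Suragan [15], and other coefficients of $\kappa^2$ were studied in [6]. The ovals bound deteriorates as the curve gets longer, and thin tubes show that it has no analogue in terms of volume when $d\ge2$. Our problem leads instead to curves of arbitrary length that are confined in space. We neither use nor reprove the ovals theorem.

Three further results accompany Eq. 1.1. Theorem 5.1 replaces $R$ by half the diameter when $d\le5$ or $d\ge20$. This is a sharp inequality of Payne–Weinberger type [10] with no convexity hypothesis, and it is false when $d=7$. Theorem 6.1 is a deterministic version of Eq. 1.1 for finite datasets, with an error that does not depend on the number of points or on the ambient dimension. Theorem 7.1 proves exponential decay of the individual vectors carried by the LPD process.

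Some of our tools have known origins. Bounding an eigenvalue by the divergence of an auxiliary field is classical (see [4]). Here the field depends nonlinearly on the test field, and finding it is the main step. The reduction to curves in Section 5 is in the spirit of needle decompositions [7, 10]. The averaging over directions in Lemma 5.3 is related to arguments of Linde [8] and Suragan [14].

Section 2 fixes the notation, and Section 3 recalls the LPD operator and its generator. Section 4 proves Eq. 1.1 and its optimality. Sections 5, 6 and 7 treat the diameter, finite super-kernels and the stochastic process, respectively.

## 2. Manifold representation

Throughout, $\mathcal M\subset\mathbb R^m$ is a smooth compact submanifold without boundary, of dimension $d\ge1$. Integrals over $\mathcal M$ use its volume measure. We write $R$ for the radius of the smallest closed ball that contains $\mathcal M$, and $D$ for its Euclidean diameter. Thus $D\le2R$.

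Let the columns $e_1,\dots,e_d$ of $O_x$ be an orthonormal basis of $T_x(\mathcal M)$. The orthogonal projection on this space is $\Pi_x\triangleq O_xO_x^T$. We use ambient coordinates, so a tangent vector field is a smooth map $V:\mathcal M\to\mathbb R^m$ with $\Pi V=V$.

For a vector-valued or matrix-valued function $F$, let $\partial_iF$ be its entrywise derivative along $e_i$. With Euclidean and Frobenius norms, we set

$$|\partial F|^2\triangleq\sum_{i=1}^d|\partial_iF|^2,\qquad \operatorname{div}V\triangleq\sum_{i=1}^d\langle e_i,\partial_iV\rangle .$$

## 3. Linear-projection diffusion

For $\varepsilon>0$, let

$$k(x,y)=e^{-|x-y|^2/(4\varepsilon)},\qquad q(x)=\int k(x,y)\,dy,\qquad p(x,y)=\frac{k(x,y)}{q(x)} .$$

The diffusion operator $Pf(x)=\int p(x,y)f(y)\,dy$ has the expansion [5]

$$Pf=f+\varepsilon\Delta f+O(\varepsilon^2). \tag{3.1}$$

Here $\Delta=\operatorname{div}\operatorname{grad}$, and the error is uniform on $\mathcal M$ and on bounded subsets of $C^\infty(\mathcal M)$. Both $P$ and $\Delta$ act entrywise on vectors and matrices.

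**Definition 3.1** (LPD operator [12, 16])**.** *The LPD operator acts on tangent vector fields by $GV(x)\triangleq\Pi_x\,PV(x)$.*

In the bases $O_x$, the blocks of $G$ are $p(x,y)O_x^TO_y$.

### 3.1. Infinitesimal generator

By Eq. 3.1, the generator of $G$ is

$$\mathcal LV\triangleq\lim_{\varepsilon\to0}\frac{V-GV}{\varepsilon}=-\Pi\,\Delta V .$$

This agrees with [16, Corollary 4.3]. The projection cannot be dropped, and the identity in [16, Theorem 4.2] holds only for the tangential component. For example, if $T$ is the unit tangent of the unit circle, then $\Delta(fT)$ has a normal component of length $2|f'|$.

The operator $\mathcal L$ is elliptic and self-adjoint. It is the sum of the connection Laplacian and the squares of the shape operators (compare [1]). Integration by parts gives its lowest eigenvalue as

$$\lambda_1(\mathcal M)=\min_{V\ne0}\frac{\int|\partial V|^2}{\int|V|^2}, \tag{3.2}$$

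where $V$ ranges over tangent vector fields.

## 4. The spectral gap

Theorem 4.1 is our main result. Section 4.1 proves the inequality, and Section 4.2 proves its optimality.

**Theorem 4.1.** *Every tangent vector field $V$ on $\mathcal M$ satisfies*

$$\int|\partial V|^2\ \ge\ \frac{\Lambda_d}{R^2}\int|V|^2 .$$

*For every $d\ge1$, the infimum of $R^2\lambda_1(\mathcal M)$ equals $\Lambda_d$, even among closed hypersurfaces of $\mathbb R^{d+1}$.*

Equivalently, LPD multiplies the $L^2$ norm of every tangent field by at most $e^{-\Lambda_d\tau/R^2}$ in time $\tau$, and no faster rate holds on all submanifolds.

### 4.1. A divergence inequality

Integrating the divergence of $\langle x,V\rangle V$ yields the smaller constant $1/(d+3)$. The optimal constant requires a field that loses nothing on a great circle or on a diameter of the ball. We obtain it by adding a term that is cubic in $\langle x,V\rangle$.

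Put $\beta\triangleq4/\pi^2$. The partial fraction expansion of the tangent gives, for $0\le r<1$,

$$\frac r\pi\tan\frac{\pi r}2=\sum_{j\ge1}z_jr^{2j},\qquad z_j=\beta\sum_{n\text{ odd}}n^{-2j},\qquad \beta<z_j\le z_1=\frac12 . \tag{4.1}$$

Given $N\ge\pi^2$, let $\lambda=\pi^2/N$. For $0<r<1$ and $|t|\le1$, define

$$h=\frac\pi N\tan\frac{\pi r}2,\qquad z=rh,\qquad a=\frac h{1+z},\qquad b=az,\qquad w(r,t)=at+bt^3 . \tag{4.2}$$

**Lemma 4.2.** *Let $E_0=2a/r-a^2-\lambda$ and $E_1=2a'-(N-6)a^2-\lambda$. Then*

$$b/r=a^2+ab,\qquad E_0\ge0,\qquad E_1\ge2r^2a^2, \tag{4.3}$$

*and*

$$2tw_r+(1-t^2)\Big(\frac{2w_t}r-w_t^2\Big)-Nw^2-\lambda=(1-t^2)\big(E_0+E_1t^2+(N-9)b^2t^4\big). \tag{4.4}$$

*In particular, both sides of Eq. 4.4 are nonnegative.*

*Proof.* We have $a+b=h$ and $2h'=Nh^2+\lambda$. Hence $b/r=ah=a^2+ab$.

The left side of Eq. 4.4 is a cubic polynomial in $t^2$, and it vanishes at $t^2=1$ by the equation for $h$. Its constant coefficient is $E_0$, and its leading coefficient is $(9-N)b^2$. Its linear coefficient is

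$$2a'+6(b/r-ab)-(2a/r-a^2)-Na^2=E_1-E_0 .$$

These four facts prove Eq. 4.4.

Differentiating $1/a=1/h+r$ gives $2a'=(N-2)a^2+\lambda(1+z)^{-2}$. Therefore

$$E_0=\frac{1-(1+z)^{-2}}{r^2}-\lambda,\qquad E_1=a^2\Big(4-\lambda r^2-\frac{2\lambda r^2}z\Big).$$

By Eq. 4.1, $z=\lambda\sum z_jr^{2j}$. The Taylor coefficients of $(1-u)^{-1/2}$ are $1$, $\frac12$, and then numbers not exceeding $\frac38<\beta$. Since $\lambda\le1$, comparison of coefficients gives $1+z\ge(1-\lambda r^2)^{-1/2}$. This is the inequality $E_0\ge0$.

Since $2\beta<1$, the same series gives $z\ge\frac12\lambda r^2/(1-2\beta r^2)$. Hence $E_1\ge(8\beta-1)r^2a^2\ge2r^2a^2$. The last assertion follows from $N\ge\pi^2>9$. $\square$

Now take $N=\max\{d+3,\pi^2\}$, so that $\lambda=\Lambda_d$. For $x,v\in\mathbb R^m$ with $r=|x|<1$, define

$$X(x,v)\triangleq2\Big(\frac ar\langle x,v\rangle+\frac b{r^3}\frac{\langle x,v\rangle^3}{|v|^2}\Big)v,\qquad X(x,0)\triangleq0 .$$

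The coefficients $a/r$ and $b/r^3$ are analytic functions of $r^2\in[0,1)$, with at most a simple pole at $1$. Also, $X$ is homogeneous of degree two in $v$. Thus $X$ is $C^1$, and for $v\ne0$ the operator norms of its derivatives satisfy

$$\|\partial_x^i\partial_v^jX\|\le K(1-r)^{-1-i}|v|^{2-j},\qquad i+j\le2 . \tag{4.5}$$

Here and in Section 6, $K$ denotes constants that depend only on $d$. We write $X_x$ and $X_v$ for the two Jacobian matrices. The tolerance $\eta$ in the next lemma is needed only for finite datasets.

**Lemma 4.3.** *Let $\eta\ge0$, and let $C$ be a symmetric matrix with $|Cv-v|\le\eta|v|$ and $\operatorname{tr}C\le d+\eta$. Then, at $(x,v)$,*

$$\operatorname{tr}(CX_x)-\tfrac14\operatorname{tr}(CX_vX_v^T)\ \ge\ \big(\Lambda_d-K\eta(1-r)^{-2}\big)|v|^2 .$$

*Proof.* The case $v=0$ is trivial, and the case $x=0$ follows by continuity. Otherwise, put $T=v/|v|$, $n=x/r$, $t=\langle n,T\rangle$ and $n'=n-tT$. Then $X=2w(r,t)|v|v$, and

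$$X_x=2|v|^2\,T\Big(w_rn+\frac{w_t}r(T-tn)\Big)^T,\qquad X_v=2|v|\big(w(I+TT^T)+w_t\,Tn'^T\big).$$

The expression in the lemma, divided by $|v|^2$, therefore equals

$$2\Big\langle CT,\,w_rn+\frac{w_t}r(T-tn)\Big\rangle-w^2\operatorname{tr}C-\big(3w^2+(1-t^2)w_t^2\big)\langle CT,T\rangle-2ww_t\langle CT,n'\rangle .$$

Replace $CT$ by $T$ and $\operatorname{tr}C$ by $d$. This increases the expression by at most $K\eta(1-r)^{-2}$, and it produces

$$2tw_r+(1-t^2)(2w_t/r-w_t^2)-(d+3)w^2 .$$

By Lemma 4.2, this is at least $\Lambda_d$. $\square$

*Proof of the inequality in Theorem 4.1.* By translation, scaling and a limit, it suffices to prove $\int|\partial V|^2\ge\Lambda_d\int|V|^2$ when $\mathcal M$ lies in the open unit ball.

The field $Y(x)=X(x,V(x))$ is $C^1$. It is a scalar multiple of $V$, so it is tangent to $\mathcal M$. The chain rule and Lemma 4.3, with $C=\Pi_x$ and $\eta=0$, give

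$$\begin{aligned}\operatorname{div}Y&=\operatorname{tr}(\Pi X_x)+\sum_i\langle X_v^Te_i,\partial_iV\rangle\\&\ge\operatorname{tr}(\Pi X_x)-\tfrac14\operatorname{tr}(\Pi X_vX_v^T)-|\partial V|^2\ \ge\ \Lambda_d|V|^2-|\partial V|^2 .\end{aligned}$$

The integral of $\operatorname{div}Y$ is zero, which proves the inequality. $\square$

### 4.2. Rings and spindles

The examples are thin tubes of varying thickness. We also include matrix fields, which are needed in Section 7.

**Proposition 4.4.** *Let $d\ge2$ and $j\in\{1,2\}$. Let $\gamma\subset\mathbb R^{d+1}$ be a segment or a smooth simple closed plane curve, with arclength $s$ and curvature $\kappa$. Let $g\not\equiv0$ be a smooth function on $\gamma$ that vanishes near any endpoints.*

*Then there are closed hypersurfaces that converge to $\gamma$ in the Hausdorff distance, and fields $F$ on them, such that*

$$\frac{\int|\partial F|^2}{\int|F|^2}\ \longrightarrow\ \frac{\int_\gamma\big(\frac{4j}{4j+d-1}g'^2+j\kappa^2g^2\big)\,ds}{\int_\gamma g^2\,ds}.$$

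*For $j=1$ the fields are tangent vector fields. For $j=2$ they are symmetric matrix fields with $F=\Pi F\Pi$.*

*Proof.* Let $E(s):\mathbb R^d\to\gamma'(s)^\perp$ be an isometry whose first column is the normal of $\gamma$ in its plane and whose other columns are constant. The columns of $E'$ are then parallel to $\gamma'$. For a smooth $\rho>0$ and a small $\delta>0$, consider the tube

$$(s,\omega)\mapsto\gamma(s)+\delta\rho(s)E(s)\omega,\qquad\omega\in S^{d-1}.$$

If $\gamma$ is a segment, close the tube by two smooth caps of size $O(\delta)$.

Let $U$ be the normalization of the tangent field $\gamma'+\delta(\rho'E+\rho E')\omega$. Its derivative along $U$ is $\gamma''+O(\delta)$. Its derivative along a unit vector $E\xi$, with $\xi\perp\omega$, is $(\rho'/\rho)E\xi+O(\delta)$. The volume element is $(\delta\rho)^{d-1}(1+O(\delta))\,ds\,d\omega$.

Put $\psi=g\rho^{-(d-1)/2}$. Take $F=\psi U$ if $j=1$, and $F=\psi UU^T$ if $j=2$. Then

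$$|\partial F|^2=\psi'^2+j\psi^2\big(\kappa^2+(d-1)\rho'^2/\rho^2\big)+O(\delta).$$

As $\delta\to0$, the quotient tends to

$$\frac{\int\big((g'-\frac{d-1}2y)^2+j(d-1)y^2+j\kappa^2g^2\big)\,ds}{\int g^2\,ds},\qquad y=\frac{g\rho'}\rho .$$

Choose $\rho=(g^2+\sigma)^{1/n}$ with $n=4j+d-1$, and let $\sigma\downarrow0$. Then $y\to2g'/n$ boundedly and almost everywhere, because $g'=0$ almost everywhere on $\{g=0\}$. The first two terms of the integrand tend to $(4j/n)g'^2$. A diagonal sequence completes the proof. $\square$

*Proof of optimality in Theorem 4.1.* For $d=1$, the unit circle has $\lambda_1=1$. For $d\ge2$, apply Proposition 4.4 with $j=1$. The unit circle with $g=1$ gives rings whose quotients tend to $1$. The segment $[-1,1]$, with $g$ approximating $\cos(\pi s/2)$ in $H^1$, gives spindles whose quotients tend to $\pi^2/(d+3)$. In both families, $R\to1$ and $D\to2$. $\square$

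The spindle explains the dependence on the dimension. A field must fade toward the ends of a segment, and this costs energy. On a spindle, part of the fading is replaced by a loss of cross-sectional volume. In high dimensions a small change in thickness produces a large change in volume, so the cost falls like $1/d$. On a ring the field must keep turning, and extra dimensions do not help.

**Remark 4.5.** The proof of the inequality also applies when $\mathcal M$ has a boundary to which $V$ is tangent, since $Y$ then has no boundary flux. In particular, it applies to vector fields with zero normal component on the boundary of any smooth bounded domain in $\mathbb R^d$. For $d\ge2$ the constant remains optimal in this class: in Proposition 4.4, work in $\mathbb R^d$ and let $\omega$ range over the unit ball of $\mathbb R^{d-1}$.

## 5. Bounds in terms of the diameter

Since $D\le2R$, replacing $R$ by $D/2$ strengthens Theorem 4.1. Whether this is possible depends on the dimension.

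**Theorem 5.1.**

1. *If $d\le5$ or $d\ge20$, then $\lambda_1(\mathcal M)\ge4\Lambda_d/D^2$, and the constant is optimal.*
2. *For every $d\ge5$, we have $\lambda_1(\mathcal M)\ge4\pi^2/((d+5)D^2)$.*
3. *For $d=7$, there is a closed hypersurface with $\lambda_1(\mathcal M)<4\Lambda_7/D^2$.*

### 5.1. Reduction to curves

For a compact smooth immersed arc $\gamma$, parametrized by arclength, define

$$\mu_d(\gamma)\triangleq\inf_{0\ne g\in H_0^1}\frac{\int\big(\frac4{d+3}g'^2+\kappa^2g^2\big)\,ds}{\int g^2\,ds},\qquad\kappa=|\gamma''| .$$

**Proposition 5.2.** *If $\mu_d(\gamma)\ge\mu$ for every arc in $\mathcal M$, then $\lambda_1(\mathcal M)\ge\mu$.*

*Proof.* Let $V$ be a tangent field, with flow $\Phi_\tau$ and Jacobian $J_\tau$. On the invariant set $\Omega=\{V\ne0\}$, choose $e_1=V/|V|$ and put

$$Q=\langle\partial_1V,e_1\rangle+\tfrac12\sum_{i\ge2}\langle\partial_iV,e_i\rangle .$$

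The Cauchy–Schwarz inequality gives $\frac4{d+3}Q^2\le\sum_i\langle\partial_iV,e_i\rangle^2$. If $\kappa$ is the curvature of the orbits, then $\kappa|V|$ is the length of the component of $\partial_1V$ orthogonal to $e_1$. Hence

$$\tfrac4{d+3}Q^2+\kappa^2|V|^2\le|\partial V|^2 . \tag{5.1}$$

Along the orbit of $x\in\Omega$, we have $ds=|V|\,d\tau$ and $\frac d{d\tau}\log(|V|J_\tau)=2Q$. Use the test function $g=\varphi(\tau)(|V|J_\tau)^{1/2}$, where $\varphi\in C_c^\infty(\mathbb R)$ and $\int\varphi^2=1$. This gives

$$\int\Big(\tfrac4{d+3}(\varphi'+\varphi Q)^2+\varphi^2(\kappa^2-\mu)|V|^2\Big)J_\tau\,d\tau\ge0,$$

where $Q$, $\kappa$ and $V$ are evaluated at $\Phi_\tau(x)$. Integrate over $x\in\Omega$ and change variables by $\Phi_\tau$. Since $\int\varphi\varphi'=0$, Eq. 5.1 yields

$$\tfrac4{d+3}\operatorname{vol}(\Omega)\int\varphi'^2+\int|\partial V|^2\ \ge\ \mu\int|V|^2 .$$

We can make $\int\varphi'^2$ arbitrarily small. $\square$

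### 5.2. Curves of bounded diameter

In the next two lemmas, $\gamma$ is an arc of diameter at most $D$, and $\theta(s)=\int_0^s\kappa$. The angle between $\gamma'(s)$ and $\gamma'(s_0)$ is at most $|\theta(s)-\theta(s_0)|$. Consequently, for every $\alpha\in\mathbb R$,

$$\int_{J_\alpha}\cos(\theta-\alpha)\,ds\le D,\qquad J_\alpha\triangleq\{s:|\theta(s)-\alpha|<\pi/2\}. \tag{5.2}$$

Indeed, $J_\alpha$ is an interval. If $s_0$ minimizes $|\theta(s_0)-\alpha|$, then the integrand is at most $\langle\gamma'(s),\gamma'(s_0)\rangle$.

**Lemma 5.3.** *We have $\mu_d(\gamma)\ge4/D^2$ for $d\le5$, and $\mu_d(\gamma)\ge4\pi^2/((d+5)D^2)$ for $d\ge5$.*

*Proof.* Let $B$ be an even $C^1$ function on $[-\pi/2,\pi/2]$ such that $B$ and $B'$ are $O(\cos\phi)$. The function $g\,B(\theta-\alpha)$ vanishes at both ends of $J_\alpha$. Apply Wirtinger's inequality to it in the variable $\int\cos(\theta-\alpha)\,ds$. By Eq. 5.2,

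$$\int_{J_\alpha}\frac{(g'B+\kappa gB')^2}{\cos(\theta-\alpha)}\,ds\ \ge\ \frac{\pi^2}{D^2}\int_{J_\alpha}g^2B^2\cos(\theta-\alpha)\,ds .$$

Integrate over $\alpha$. The mixed term vanishes because $BB'$ is odd, and we get

$$I_0\int g'^2+I_1\int\kappa^2g^2\ \ge\ \frac{\pi^2}{D^2}I_2\int g^2, \tag{5.3}$$

where $I_0$, $I_1$ and $I_2$ are the integrals of $B^2/\cos\phi$, $B'^2/\cos\phi$ and $B^2\cos\phi$ over $[-\pi/2,\pi/2]$.

For $d\le5$, take $B=\cos(\frac\pi2\sin\phi)$. The substitution $u=\sin\phi$ gives $I_1=\pi^2/4$ and $I_2=1$. The product formula for the cosine gives $\cos(\pi u/2)\le(1-u^2)e^{-(\pi^2/8-1)u^2}$ on $[-1,1]$. Hence

$$I_0\le\int_{-1}^1(1-u^2)e^{-0.45u^2}du\le\frac43-0.45\cdot\frac4{15}+\frac{0.45^2}2\cdot\frac4{35}<1.225<\frac{\pi^2}8 .$$

Thus $I_0/I_1<\frac12\le\frac4{d+3}$, and Eq. 5.3 gives the first bound.

For $d\ge5$, take $B=\cos^n\phi$, where the real number $n\ge2$ solves $2n^2/(n-1)=d+3$. The reduction formula for powers of the cosine gives $I_1/I_0=(d+3)/4$ and $I_2/I_0=2n/(2n+1)$. Therefore

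$$D^2\mu_d(\gamma)\ge\frac{4\pi^2}{d+3+n/(n-1)}\ge\frac{4\pi^2}{d+5}.\qquad\square$$

Averaging is not exact on a segment. In high dimensions we use a single direction, the tangent at the maximum of the ground state.

**Lemma 5.4.** *If $d\ge20$, then $\mu_d(\gamma)\ge4\pi^2/((d+3)D^2)$.*

*Proof.* Rescale so that $\mu_d(\gamma)=4/(d+3)$. We must show that $D\ge\pi$. The positive Dirichlet ground state satisfies

$$g''=\big(\tfrac{d+3}4\kappa^2-1\big)g ,$$

and we normalize it by $\max g=g(0)=1$. The derivative of $g^2+g'^2$ is $\frac{d+3}2\kappa^2gg'$. Moving from any point in the direction of increasing $g$, up to a critical point, shows that $g^2+g'^2\le1$.

Write $g=\sin\psi$ with $0<\psi\le\pi/2$, and put

$$A(g)=\frac1\psi-\beta\cot\psi,\qquad H=A(g)-\beta\frac{g'}g .$$

The derivative $A'(g)=(\beta\sin^{-2}\psi-\psi^{-2})/\cos\psi$ has a finite limit at $\psi=\pi/2$, so $A$ is $C^1$ on $(0,1]$. Since $|g'|\le\cos\psi$ and $\cot\psi\le1/\psi$, we have $H\ge(1-2\beta)/\psi>0$. In particular, $H\to\infty$ at the endpoints of $\gamma$.

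We claim that

$$H'\le H^2-\tfrac94\kappa^2 . \tag{5.4}$$

Differentiation gives $H'-H^2=-\frac14\beta(d+3)\kappa^2+Z(g')$, where

$$Z(y)=A'(g)y+\beta+\beta y^2/g^2-\big(A(g)-\beta y/g\big)^2 .$$

For $d\ge20$ we have $\beta(d+3)\ge9$. The quadratic $Z$ is convex, so it remains to check that $Z(\pm\cos\psi)\le0$. Substitution gives $Z(-\cos\psi)=0$, which also settles the case $\psi=\pi/2$.

For $\psi<\pi/2$, put $u=\psi\cot\psi\in(0,1)$. Then

$$-\tfrac12\psi^2Z(\cos\psi)=1-\beta\psi^2-2\beta u-\beta(1-2\beta)u^2 .$$

Eq. 4.1 with $r=2\psi/\pi$ gives $1/u\ge1-2\beta+2\beta/(1-\beta\psi^2)$. Hence

$$1-\beta\psi^2\ge\frac{2\beta u}{1-(1-2\beta)u}\ge2\beta u+2\beta(1-2\beta)u^2,$$

and Eq. 5.4 follows.

On the part of $J_0$ where $s\ge0$, let $F=\cos^3\theta/H$. By Eq. 5.4,

$$F'\ge-\cos\theta+\cos\theta\Big(\frac{3\kappa\cos\theta}{2H}-\sin\theta\Big)^2\ge-\cos\theta .$$

We have $F(0)=\pi/2$. At the right end of $J_0$, either $\theta=\pi/2$ or the arc ends, and in both cases $F\to0$. Thus the integral of $\cos\theta$ over this part of $J_0$ is at least $\pi/2$. Reversing the orientation gives the same bound for $s\le0$. Eq. 5.2 now gives $D\ge\pi$. $\square$

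*Proof of Theorem 5.1.* The two lower bounds follow from Proposition 5.2 and Lemmas 5.3 and 5.4. The rings and spindles of Section 4.2 give the optimality.

For the third statement, consider the convex plane curve whose radius of curvature, as a function of the tangent angle, is the Poisson kernel

$$\varrho(\theta)=\frac1{3-2\sqrt2\cos3\theta}=1+2\sum_{n\ge1}2^{-n/2}\cos3n\theta .$$

This rounded triangle is closed because $\varrho$ has no first harmonic. Take $g=\sqrt\varrho$. Since $ds=\varrho\,d\theta$ and $\frac d{d\theta}\log\varrho=-6\sum2^{-n/2}\sin3n\theta$, Parseval's identity gives

$$\int g'^2ds=9\pi,\qquad\int\kappa^2g^2ds=2\pi,\qquad\int g^2ds=6\pi .$$

For $d=7$ and $j=1$, the limit in Proposition 4.4 is therefore $14/15$.

The width of the curve in direction $\alpha$ is

$$\int_{-\pi/2}^{\pi/2}\varrho(\alpha+\phi)\cos\phi\,d\phi=2+4\sum_{n\ge1}(-1)^{n+1}c_n\cos6n\alpha,\qquad c_n=\frac{2^{-n}}{36n^2-1}.$$

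It is largest at $\alpha=0$, because $1-\cos nx\le n^2(1-\cos x)$ and $\sum_{n\text{ even}}n^2c_n<\frac1{105}<c_1$. The diameter is thus at most $2+4(c_1-c_2+c_3)<2.052$. Finally,

$$\tfrac{14}{15}\cdot2.052^2<3.93<\tfrac{4\pi^2}{10}=4\Lambda_7 .\qquad\square$$

## 6. Finite super-kernels

Lemma 4.3 does not refer to a manifold, so it also applies directly to data. Let $M$ be a finite subset of the closed unit ball of $\mathbb R^m$. Let $p(x,y)=k(x,y)/q(x)$, where $k$ is any nonnegative symmetric kernel and $q(x)=\sum_yk(x,y)>0$.

Each point carries an orthogonal projection $\Pi_x$, obtained for instance by local PCA. On fields with $V(x)=\Pi_xV(x)$, define

$$GV(x)=\Pi_x\sum_yp(x,y)V(y).$$

This matrix is conjugate to the symmetric LPD super-kernel of [12]. For a time step $\varepsilon>0$, the first two moments of the walk are

$$m_x\triangleq\frac1\varepsilon\sum_yp(x,y)(y-x),\qquad C_x\triangleq\frac1{2\varepsilon}\sum_yp(x,y)(y-x)(y-x)^T .$$

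**Theorem 6.1.** *Let $\eta>0$, and suppose that every $x\in M$ satisfies*

$$|\Pi_xm_x|\le\eta,\qquad\|(C_x-I)\Pi_x\|\le\eta,\qquad\operatorname{tr}C_x\le d+\eta,\qquad\sum_{|y-x|>\eta}p(x,y)\le\varepsilon\eta .$$

*Then every eigenvalue of $G$ is at most $1-\varepsilon(\Lambda_d-K\eta^{1/4})$, where $K$ depends only on $d$.*

*Proof.* Let $\sum q|V|^2=1$. Write $\xi=y-x$, $\zeta=V(y)-V(x)$, and

$$[F]=\frac1{2\varepsilon}\sum_{x,y}k(x,y)F(x,y).$$

The symmetry of $k$ gives $\sum q\langle V,V-GV\rangle=\varepsilon\mathcal E$, where $\mathcal E=[|\zeta|^2]\ge0$. We must show that $\mathcal E\ge\Lambda_d-K\delta$ for $\delta=\eta^{1/4}$. We may assume that $\delta<\frac12$.

Put $\tilde X(x,v)=(1-\delta)X((1-\delta)x,v)$ and $Y(x)=\tilde X(x,V(x))$. Since $Y(x)$ is a multiple of $V(x)$, symmetry and Eq. 4.5 give

$$[\langle\xi,Y(y)-Y(x)\rangle]=-\sum_xq(x)\langle\Pi_xm_x,Y(x)\rangle\le K\eta/\delta . \tag{6.1}$$

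Expand $\tilde X$ at $(x,V(x))$. The Taylor remainder is controlled by Eq. 4.5, even if the segment from $V(x)$ to $V(y)$ passes through zero, because $\tilde X$ is $C^1$. Thus

$$Y(y)-Y(x)=\tilde X_x\xi+\tilde X_v\zeta+\mathcal R,\qquad|\mathcal R|\le K\big(\delta^{-3}|\xi|^2W+\delta^{-1}|\zeta|^2\big),$$

where $W=|V(x)|^2+|V(y)|^2$.

The trace hypothesis gives $[|\xi|^2W]\le2(d+1)$. Hence the pairs with $|\xi|\le\eta$ contribute at most $K\eta(\delta^{-3}+\delta^{-1}\mathcal E)$ to $[|\xi||\mathcal R|]$. For the other pairs we use $|\xi|\le2$, $|\zeta|^2\le2W$ and the last hypothesis. They contribute at most $K\eta\delta^{-3}$. In total, $[|\xi||\mathcal R|]\le K\delta(1+\mathcal E)$.

For the main terms, Lemma 4.3 with $C=C_x$ gives

$$\begin{aligned}[\langle\xi,\tilde X_x\xi+\tilde X_v\zeta\rangle]&\ge\sum_xq(x)\Big(\operatorname{tr}(C_x\tilde X_x)-\tfrac14\operatorname{tr}(C_x\tilde X_v\tilde X_v^T)\Big)-\mathcal E\\&\ge(1-\delta)^2\Lambda_d-K\eta\delta^{-2}-\mathcal E .\end{aligned}$$

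Together with Eq. 6.1, these estimates yield $(1+K\delta)\mathcal E\ge\Lambda_d-K\delta$. $\square$

The hypotheses can be checked from the data. They ask for short steps that are nearly centered and isotropic within each patch. Displacements normal to a patch are allowed, and they count toward the effective dimension $\operatorname{tr}C_x$.

The constant $\Lambda_d$ is optimal here as well. Take independent uniform samples from a closed submanifold of the unit ball, with the exact tangent spaces and the kernel of Section 3. Let the sample size tend to infinity, and then let $\varepsilon\to0$. By the uniform law of large numbers and Eq. 3.1, $C_x\to\Pi_x$, and $m_x$ tends to the normal vector $\Delta x$. The Gaussian tails are negligible, so we may let $\eta\to0$. For a fixed normalized smooth field, $\mathcal E$ converges to the quotient in Eq. 3.2, and Section 4.2 applies.

## 7. Stochastic diffusion process

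We return to the setting of Section 3. The LPD process of [16] starts from $x_0\in\mathcal M$ and $v_0\in T_{x_0}(\mathcal M)$. It draws $x_{j+1}$ with density $p(x_j,\cdot)$ and sets $v_{j+1}=\Pi_{x_{j+1}}v_j$.

One step typically loses a fraction of order $\varepsilon$ of the length, but a unit of time contains $1/\varepsilon$ steps. On the unit circle, for example, the limiting length at time $\tau$ is $e^{-\tau}|v_0|$. Theorem 4.1 controls only averages of the transported vectors, which could decay by cancellation. The next theorem controls their lengths.

**Theorem 7.1.** *Let $d\ge2$ and $0<\chi<\pi^2/((d+13)R^2)$. There are $K_0,\varepsilon_0>0$, depending on $\mathcal M$ and $\chi$, such that*

$$\mathbb E|v_j|^2\le K_0\,e^{-2\chi j\varepsilon}|v_0|^2 \tag{7.1}$$

*for all $\varepsilon<\varepsilon_0$, all $j$ and all initial conditions. Consequently, $\limsup_j(j\varepsilon)^{-1}\log|v_j|\le-\chi$ almost surely.*

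*Eq. 7.1 becomes false in general if $d+13$ is replaced by any positive number smaller than $d+7$.*

The proof uses a matrix version of Theorem 4.1, built from the same functions $a$ and $b$.

**Lemma 7.2.** *Let $d\ge2$. Every smooth symmetric matrix field $S=\Pi S\Pi$ satisfies*

$$\int|\partial S|^2\ge\frac{2\pi^2}{(d+13)R^2}\int|S|^2 .$$

*Proof.* Use Eq. 4.2 with $N=d+8$. Center the enclosing ball at the origin, and rescale so that $R^2=N/(N+5)$. With $n=x/r$ and $S_{nn}=\langle Sn,n\rangle$, define the smooth tangent field

$$Y=2(aS^2n+bS_{nn}Sn).$$

It suffices to prove $\frac12|\partial S|^2+\operatorname{div}Y\ge\lambda|S|^2$ at every $x\ne0$.

Write $u\odot v=\frac12(uv^T+vu^T)$. Differentiation gives $\operatorname{div}Y=2Z+2\sum_i\langle\partial_iS,M_i\rangle$, where

$$\begin{aligned}Z&=a'|Sn|^2+b'S_{nn}^2+\frac ar\big(|S|^2-|Sn|^2\big)+\frac br\big(2|Sn|^2+S_{nn}\operatorname{tr}S-3S_{nn}^2\big),\\M_i&=a\,e_i\odot Sn+a\,Se_i\odot n+b\langle Sn,e_i\rangle\,n\odot n+bS_{nn}\,e_i\odot n .\end{aligned}$$

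The normal–normal block of $\partial_iS$ vanishes. Let $M_i'$ be $M_i$ with that block removed. Then

$$\tfrac12|\partial S|^2+\operatorname{div}Y\ge2Z-2\sum_i|M_i'|^2 . \tag{7.2}$$

Choose the tangent basis so that $\Pi n=te_1$, and put $s=t^2$ and $B=bs$. In this basis, write

$$S=\begin{pmatrix}f&u^T\\u&\sigma\end{pmatrix},$$

where $\sigma$ has order $d-1$. Then $|Sn|^2=s(f^2+|u|^2)$ and $S_{nn}=sf$, so

$$2Z=\Big(2tw_r+(1-s)\frac{2w_t}r\Big)f^2+\Big(2a's+\frac{2a}r(2-s)+\frac{4B}r\Big)|u|^2+\frac{2a}r|\sigma|^2+\frac{2B}rf\operatorname{tr}\sigma .$$

Collecting the tangent–tangent and tangent–normal blocks separately gives

$$\begin{aligned}2\sum_i|M_i'|^2={}&s\Big(8(a+B)^2f^2+|(a+B)fI+a\sigma|^2+\big((d+4)a^2+2(a+B)^2\big)|u|^2\Big)\\&+(1-s)\Big((a+3B)^2f^2+|BfI+a\sigma|^2+\big(a^2+(a+2B)^2\big)|u|^2\Big).\end{aligned}$$

The terms $f\operatorname{tr}\sigma$ cancel in Eq. 7.2, because $b/r=a^2+ab$. Now use Eq. 4.4 and the definitions of $E_0$ and $E_1$. The right side of Eq. 7.2 minus $\lambda|S|^2$ becomes

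$$\big((1-s)(E_0+sE_1)+w^2\big)f^2+E_0|\sigma|^2+\Big((2-s)E_0+s\big(E_1+a^2-2s(2-s)b^2\big)\Big)|u|^2 .$$

Since $s(2-s)\le1$, it remains to show that $2b^2\le a^2+E_1$. By Eq. 4.1,

$$z\le\frac{\lambda r^2}{2(1-R^2)}=\frac{\pi^2}{10}\cdot\frac{r^2}{R^2}\le\frac{r^2}{R^2}\le1 .$$

As $R^2\ge2/3$, we get $2z^2\le3r^2\le1+2r^2$. Multiplying by $a^2$ and using Eq. 4.3 completes the proof. $\square$

*Proof of Theorem 7.1.* On symmetric matrix fields $S=\Pi S\Pi$, define $G_2S=\Pi(PS)\Pi$. This operator preserves the semidefinite order. It does not increase $\|S\|_\infty$, the supremum of the operator norm. The Markov property gives

$$\mathbb E|v_j|^2=\langle(G_2^j\Pi)(x_0)v_0,v_0\rangle .$$

By Eq. 3.1, the generator of $G_2$ is $\mathcal L_2S=-\Pi(\Delta S)\Pi$. It is elliptic and self-adjoint, with quadratic form $\int|\partial S|^2$. Its lowest eigenvalue $\mu$ exceeds $2\chi$ by Lemma 7.2.

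The solution $S_\tau=e^{-\tau\mathcal L_2}\Pi$ is smooth, and parabolic smoothing gives $\|S_\tau\|_\infty=O(e^{-\mu\tau})$. On bounded time intervals, Eq. 3.1 gives $\|G_2S_\tau-S_{\tau+\varepsilon}\|_\infty=O(\varepsilon^2)$. Summing these errors, we obtain

$$\|G_2^j\Pi-S_{j\varepsilon}\|_\infty=O(\varepsilon)\qquad\text{for bounded }j\varepsilon . \tag{7.3}$$

Choose $\tau_0>0$ such that $\|S_\tau\|_\infty\le\frac12e^{-2\chi\tau}$ for $\tau\ge\tau_0$, and let $j_0=\lceil\tau_0/\varepsilon\rceil$. For small $\varepsilon$, Eq. 7.3 gives $\mathbb E|v_{j_0}|^2\le e^{-2\chi j_0\varepsilon}|v_0|^2$ for all initial conditions. Iterating over blocks of $j_0$ steps, and using that $|v_j|$ is nonincreasing, proves Eq. 7.1 with $K_0=e^{4\chi\tau_0}$. The almost sure statement follows from Markov's inequality and the Borel–Cantelli lemma.

Conversely, suppose that Eq. 7.1 holds on $\mathcal M$ with some rate $\chi$, uniformly for small $\varepsilon$. Normalize a lowest eigenfield of $\mathcal L_2$ so that $-\Pi\le S\le\Pi$. Then $\|G_2^jS\|_\infty\le K_0e^{-2\chi j\varepsilon}$. The argument for Eq. 7.3 shows that $G_2^jS\to e^{-\mu\tau}S$ when $\varepsilon\to0$ and $j\varepsilon\to\tau$. Hence $2\chi\le\mu$.

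Proposition 4.4 with $j=2$ provides spindles on which $R^2\mu$ is at most $2\pi^2/(d+7)+o(1)$. This proves the last assertion. $\square$

## 8. Conclusion

Linear-projection diffusion dissipates vector fields at a rate that is bounded below in terms of the dimension and the size of the data alone.

1. The optimal spectral gap in a ball of radius $R$ is $\min\{1,\pi^2/(d+3)\}/R^2$ in every dimension. The same constant governs finite super-kernels.
2. The radius can be replaced by half the diameter when $d\le5$ or $d\ge20$, but not when $d=7$.
3. The shortening of vectors survives the continuous limit. For $d\ge2$, the slowest possible root-mean-square decay rate lies between $\pi^2/((d+13)R^2)$ and $\pi^2/((d+7)R^2)$.

Two questions remain open. The first is the optimal diameter constant for $6\le d\le19$, which we have placed between $4\pi^2/(d+5)$ and $4\Lambda_d$. The second is the exact value of the slowest decay rate in item 3.
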